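# Convex sets with no definable smooth convex formulation satisfying Robinson's constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which convex sets are projections of feasible sets of conic programs that satisfy the standing assumptions of perturbation analysis. Beyond explicit small sizes, we show that cones of nonnegative polynomials, moment sets and cones of separable matrices have no convex formulation with definable $C^2$ data, over any product of $C^2$-cone reducible sets and three-dimensional cones, that satisfies Robinson's constraint qualification. In every such formulation, some linear objective attains its minimum but has no Karush-Kuhn-Tucker (KKT) point. For these sizes, this extends the theorems of Scheiderer and Fawzi from linear matrix inequalities to nonlinear convex programs. We also characterize spectrahedral cones through constraint nondegeneracy. This gives a spectrahedron in $\Re^9$ that is not the projection of any convex, everywhere nondegenerate feasible set with definable or $C^\infty$ cone reducible data.

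**Key words.** $C^2$-cone reducible sets; sigma term; Robinson constraint qualification; constraint nondegeneracy; Helton-Nie conjecture.

**AMS Subject Classifications.** 90C25, 90C31, 90C22, 14P10

## 1 Introduction

Consider the family of problems, indexed by a linear function $\ell$ on $E$,

$$
(\mathrm P):\quad \min_{x\in O}\ \ell(\pi x)\quad\text{s.t.}\quad G(x)\in K. \tag{1.1}
$$

Here $X,Y,E$ are Euclidean spaces, $O\subset X$ is open and convex, $\pi:X\to E$ is linear, $G:O\to Y$ is of class $C^2$, and $K\subset Y$ is closed and convex. A KKT point is a pair $(x,\lambda)$ such that

$$
\pi^*\ell+DG(x)^*\lambda=0,\qquad \lambda\in\mathcal N_K(G(x)). \tag{1.2}
$$

Let $\Phi$ be the feasible set. Problem (P) minimizes $\ell$ over $C=\pi(\Phi)$, so we call $(O,G,K,\pi)$ a *formulation* of $C$. The formulation is *convex* if the set

$$
D:=\{(x,y)\in O\times Y: G(x)+y\in K\} \tag{1.3}
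$$

is convex. This covers linear conic constraints, convex inequalities and matrix convex inequalities. It is *definable* if $O$, $K$ and the graph of $G$ belong to one o-minimal structure on the real field. Data described by polynomials, exponentials, logarithms and restricted analytic functions are definable [8].

Much of the perturbation theory of conic programs assumes that $K$ is $C^2$-cone reducible [4]. Under this assumption, Ding, Sun and Zhang [7] characterized robust isolated calmness when Robinson's constraint qualification holds. Yin and Zhang [18] proved that the Jacobian uniqueness conditions, which include constraint nondegeneracy, persist under general perturbations. Both papers emphasize how many sets are cone reducible. Since variables can be added to a model, the scope of the theory depends on which sets have formulations satisfying these hypotheses.

For linear $G$ and products of small cones, obstructions come from the face lattice. Fawzi [9] treated second order cones, Averkov [1] semidefinite blocks of bounded size, and Saunderson [15] cones with short chains of faces. These arguments do not apply once semidefinite blocks of arbitrary size are allowed.

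For linear $G$ and a semidefinite cone, Helton and Nie [12] conjectured that every convex semialgebraic set has a formulation, that is, is a spectrahedral shadow. Scheiderer [17] disproved this, using moment sets and cones of nonnegative polynomials. Fawzi [10] treated separable matrices, and Bodirsky, Kummer and Thom [3] treated copositive matrices. These proofs rest on the link between semidefinite matrices and sums of squares.

It is natural to ask whether the conjecture becomes true when all cone reducible sets and all smooth convex constraints are admitted, subject to Robinson's condition. This class is strictly larger than that of spectrahedral shadows, even for polynomial data (Proposition 4.5). We show that the answer is negative for definable data, even if exponential and power cones are admitted as well.

We pass from a formulation to a factorization as in Gouveia, Parrilo and Thomas [11], and our final rescaling at a generic point is adapted from [17, 10]. The new step extracts squares from the curvature of $K$. It uses the fact that the sigma term of the second order optimality conditions is quadratic in the direction and linear in the multiplier.

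Section 2 establishes the required estimates for sigma terms. Section 3 proves the main obstruction (Theorem 3.1), and an exact criterion for nondegenerate formulations with definable or $C^\infty$ data (Theorem 3.2). Section 4 treats five specific convex sets, and Section 5 concludes.

## 2 Sigma terms for problem (P)

For a set $S$, write $S^*=\{\beta:\langle\beta,y\rangle\ge0\ \forall y\in S\}$. A cone is *proper* if it is closed, convex and pointed, with nonempty interior.

**Definition 2.1** *A convex set $S$ is $C^r$-cone reducible if, near each $y\in S$, it coincides with $\Xi^{-1}(\mathcal Q)$, where $\mathcal Q$ is a pointed closed convex cone, $\Xi$ is of class $C^r$, $\Xi(y)=0$ and $D\Xi(y)$ is onto.*

Examples with $r=2$ include polyhedra, second order cones, Ky Fan norm cones and their products [4, 18]. The semidefinite cone $\mathbb S^m_+$ is $C^\infty$-cone reducible [4].

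Robinson's constraint qualification (RCQ) and constraint nondegeneracy at $x\in\Phi$ are, respectively,

$$
DG(x)X+\mathcal T_K(G(x))=Y,\qquad DG(x)X+\operatorname{lin}\mathcal T_K(G(x))=Y.
$$

A minimizer satisfying RCQ has a Lagrange multiplier. In a convex formulation, RCQ holds at all feasible points or at none [4, Theorem 3.9 and Proposition 2.104].

We use definability only through the following consequence of definable choice and cell decomposition [8].

**Lemma 2.1** *Let a definable formulation of $C$ be given, let $U$ be an open box, and let $c:U\to C$ be polynomial. For every finite $r$, there is a map $x:U\to\Phi$ with $\pi x=c$ that is of class $C^r$ on an open subset of full measure.*

Let $S$ be convex and $y\in S$. Call $(h,w)$ a *jet* of $S$ at $y$ if

$$
\operatorname{dist}\big(y+th+\tfrac12t^2w,\,S\big)=o(t^2)\quad\text{as }t\to0,
$$

where $t$ takes both signs. The set of jets is convex and invariant under $(h,w)\mapsto(sh,s^2w)$ for $s\in\Re$. Hence the first components of jets form a linear subspace $V_S(y)$. For $\beta\in-\mathcal N_S(y)$, every jet satisfies $\langle\beta,h\rangle=0$ and $\langle\beta,w\rangle\ge0$.

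**Definition 2.2** *The set $S$ has a quadratic sigma term at $y$ if there is a vector-valued quadratic form $q$ on $V_S(y)$ such that*

$$
\langle\beta,q(h)\rangle=\inf\{\langle\beta,w\rangle:(h,w)\text{ is a jet at }y\} \tag{2.1}
$$

*for all $h\in V_S(y)$ and $\beta\in-\mathcal N_S(y)$. It has quadratic sigma terms if this holds at every $y\in S$.*

For a cone reducible set, (2.1) is the usual quantity $-\sigma(-\beta,\mathcal T^2_S(y,h))$.

**Lemma 2.2** *(i) Suppose that a convex set $S'$ coincides near $y$ with $\Psi^{-1}(S)$, where $\Psi$ is $C^2$ and $D\Psi(y)$ is onto. If $S$ has a quadratic sigma term at $\Psi(y)$, then $S'$ has one at $y$.*

*(ii) Finite products of $C^2$-cone reducible sets and proper cones in $\Re^3$ have quadratic sigma terms.*

**Proof.** (i) Put $A=D\Psi(y)$, and let $R$ be a linear right inverse of $A$. By the local form of a submersion, $(h,w)$ is a jet of $S'$ exactly when $(Ah,\,Aw+D^2\Psi(y)(h,h))$ is a jet of $S$. Also $\mathcal N_{S'}(y)=A^*\mathcal N_S(\Psi(y))$. Therefore

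$$
q'(h)=R\big(q(Ah)-D^2\Psi(y)(h,h)\big)
$$

satisfies (2.1).

(ii) If $V_S(y)=\{0\}$, then $q=0$ works. This applies at the apex of a pointed closed cone, so (i) covers cone reducible sets.

Next let $S$ be a planar convex body and $y$ a boundary point with $V_S(y)\neq\{0\}$. Then $V_S(y)=\Re h_0$ and $-\mathcal N_S(y)=\Re_+\beta_0$ with $\|\beta_0\|=1$. Take $q(th_0)=t^2\gamma\beta_0$, where $\gamma$ is the infimum in (2.1) for $h_0,\beta_0$. Interior points are trivial. Away from its apex, a proper cone in $\Re^3$ is the preimage of its base under radial projection, so (i) applies again.

Finally, jets and normals of a product are taken componentwise. □

**Lemma 2.3** *Let $S$ have a quadratic sigma term $q$ at $y$. Let $\beta\in S^*$ satisfy $\langle\beta,y\rangle=0$, and put $\Upsilon=\langle\beta,q(\cdot)\rangle$.*

*(i) The form $\Upsilon$ is positive semidefinite on $V_S(y)$.*

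*(ii) Let $y=\theta z+(1-\theta)z'$ with $z,z'\in S$ and $0<\theta\le1$. If $(h,w)$ is a jet at $z$, then $h\in V_S(y)$ and $\Upsilon(h)\le\langle\beta,w\rangle/\theta$.*

*(iii) Let $h\in V_S(y)$ and $\kappa,\rho>0$. Suppose that $S^*\ni\beta^k\to\beta$ and $0\ne\tau_k\to0$ satisfy*

$$
\langle\beta^k,y\rangle\le\kappa\tau_k^2,\qquad \langle\beta^k,h\rangle=-2\rho\tau_k .
$$

*Then $\Upsilon(h)\ge2\rho^2/\kappa$.*

**Proof.** Since $\beta\in-\mathcal N_S(y)$, part (i) follows from (2.1).

For (ii), let $z(t)\in S$ realize the jet. The curve $\theta z(t/\theta)+(1-\theta)z'$ realizes the jet $(h,w/\theta)$ at $y$.

For (iii), let $y(t)\in S$ realize any jet $(h,w)$ at $y$. Then

$$
0\le\langle\beta^k,y(\kappa\tau_k/\rho)\rangle\le-\kappa\tau_k^2+\frac{\kappa^2\tau_k^2}{2\rho^2}\langle\beta,w\rangle+o(\tau_k^2).
$$

Divide by $\tau_k^2$, let $k\to\infty$, and take the infimum over $w$. □

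## 3 Second order analysis of formulations

We say that a nonzero nonnegative polynomial $p$ on $\Re^n$ *dominates no square* if the only polynomial $g$ with $g^2\le p$ on $\Re^n$ is $g=0$. Our main result is the following.

**Theorem 3.1** *Let $p$ dominate no square, and let $C\subset E$. Suppose that there are a nonempty open box $U\subset\Re\times\Re^n$ and a polynomial map $c:U\to C$ with this property: for all $s\in\Re$, $a\in\Re^n$ and $\varepsilon>0$, some linear function $\ell$, nonnegative on $C$, satisfies*

$$
\ell(c(v,\xi))=(v-s)^2\,p\Big(\frac{\xi-a}{\varepsilon}\Big),\qquad (v,\xi)\in U. \tag{3.1}
$$

*Consider any definable convex formulation of $C$ in which $K$ has quadratic sigma terms. Then, for some linear function $\ell$, problem (P) has an optimal solution but no KKT point. In particular, RCQ fails at every feasible point.*

**Proof.** The hypotheses are unchanged by translating $p$ or multiplying it by a positive constant, so assume $p(0)=1$. Let $2d=\deg p$ and $M=\max_{\|\eta\|\le1}p(\eta)$. By Lemma 2.2(i), the convex set $D$ in (1.3) has quadratic sigma terms. Suppose that (P) has a KKT point whenever it has an optimal solution.

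*Step 1: a factorization.* By Lemma 2.1, there are an open interval $I$, a closed ball $B$ with center $a$ and radius $r>0$, and a $C^{d+2}$ map $x(v,\xi)\in\Phi$, defined near $I\times B$, with $\pi x=c$. Put $z(v,\xi)=(x(v,\xi),0)\in D$. For $j\ge1$, set

$$
\varepsilon_j=r/j,\qquad B_j=\{\xi:\|\xi-a\|\le\varepsilon_j\},\qquad p_j(\xi)=p\big((\xi-a)/\varepsilon_j\big).
$$

For $s\in I$, take $\ell$ from (3.1) with $\varepsilon=\varepsilon_j$. Then $x(s,a)$ solves (P), so there is a KKT point $(\bar x,\lambda)$. By (1.2), the vector $\beta_j(s):=(\pi^*\ell,-\lambda)$ lies in $-\mathcal N_D(\bar x,0)$. Its value at $(\bar x,0)$ is nonnegative. Hence

$$
\beta_j(s)\in D^*,\qquad \langle\beta_j(s),z(v,\xi)\rangle=(v-s)^2p_j(\xi). \tag{3.2}
$$

The graph of each map $\beta_j(\cdot)$ has at most countably many isolated points. Choose $v_0\in I$ such that $(v_0,\beta_j(v_0))$ is not isolated for any $j$. Write

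$$
\beta_j=\beta_j(v_0),\qquad h(\xi)=\partial_vz(v_0,\xi),\qquad w(\xi)=\partial_v^2z(v_0,\xi).
$$

From (3.2) and its derivatives in $v$,

$$
\begin{aligned}
\langle\beta_j(v_0+\tau),z(v_0,\xi)\rangle&=\tau^2p_j(\xi),\\
\langle\beta_j(v_0+\tau),h(\xi)\rangle&=-2\tau p_j(\xi),\\
\langle\beta_j,w(\xi)\rangle&=2p_j(\xi).
\end{aligned} \tag{3.3}
$$

*Step 2: sigma terms at every scale.* For each $i$, choose a simplex of maximal volume with vertices in the compact set $z(v_0,B_i)$, volume being measured in the affine hull of that set. Let $y_i\in D$ be its barycenter. By maximality, all barycentric coordinates of points of $z(v_0,B_i)$ lie in $[-1,1]$. Thus, with $\theta=1/(\dim X+\dim Y+2)$,

$$
y_i\in\theta z(v_0,\xi)+(1-\theta)D\qquad\text{for all }\xi\in B_i .
$$

Note that $\theta$ does not depend on $i$.

By (3.3), $\langle\beta_j,y_i\rangle=0$ for all $i,j$. Let $q_i$ be the sigma term of $D$ at $y_i$, and put $\Upsilon_{ij}=\langle\beta_j,q_i(\cdot)\rangle$. By Lemma 2.3(i) and (ii), this form is positive semidefinite on a subspace containing $h(B_i)$, and

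$$
\Upsilon_{ij}(h(\xi))\le\frac2\theta\,p_j(\xi)\qquad\text{for all }i,j\text{ and }\xi\in B_i. \tag{3.4}
$$

We have $p_j\le M$ on $B_j$ and $p_j(a)=1$. By (3.3) and the choice of $v_0$, Lemma 2.3(iii) applies at $y_j$ with $\kappa=M$ and $\rho=1$. It gives

$$
\Upsilon_{jj}(h(a))\ge2/M. \tag{3.5}
$$

*Step 3: one point serves infinitely many scales.* Consider the sequences

$$
\nu_i=\big(\langle\beta_j,q_i(h(a))\rangle\big)_{j\ge1}.
$$

By (3.4), $\|\nu_i\|_\infty\le2/\theta$. All $\nu_i$ lie in the range of the linear map $u\mapsto(\langle\beta_j,u\rangle)_j$ on $X\times Y$, so they span a finite dimensional space of bounded sequences. A subsequence therefore converges in the supremum norm. Hence there are an index $i$ and an infinite set $J$ with $\|\nu_i-\nu_j\|_\infty\le1/M$ for $j\in J$. Comparing the $j$th entries and using (3.5), we obtain

$$
\Upsilon_{ij}(h(a))\ge1/M,\qquad j\in J. \tag{3.6}
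$$

*Step 4: a square below $p$.* Fix this $i$. Using the symmetric bilinear form associated with $\Upsilon_{ij}$, define

$$
g_j(\xi)=\frac{\Upsilon_{ij}(h(a),h(\xi))}{\sqrt{\Upsilon_{ij}(h(a))}},\qquad \xi\in B_i,\ j\in J.
$$

The Cauchy-Schwarz inequality, (3.4) and (3.6) give

$$
g_j^2\le\frac2\theta\,p_j\ \text{ on }B_i,\qquad g_j(a)^2\ge1/M. \tag{3.7}
$$

Each $g_j$ is a linear combination of the coordinates of $h$. So all $g_j$ belong to one finite dimensional subspace of $C^{d+1}(B_i)$. Since $\deg p=2d$, (3.7) shows that the functions $\varepsilon_j^dg_j$ are uniformly bounded on $B_i$. By equivalence of norms, they are bounded in $C^{d+1}(B_i)$.

It follows that the derivatives of order $d+1$ of $\eta\mapsto g_j(a+\varepsilon_j\eta)$ are $O(\varepsilon_j)$. On each bounded set, this function therefore differs by $o(1)$ from its Taylor polynomial of degree $d$ at zero. By (3.7), these Taylor polynomials are uniformly bounded on the unit ball, so a subsequence converges to a polynomial $g$. Passing to the limit in (3.7),

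$$
g^2\le\frac2\theta\,p\ \text{ on }\Re^n,\qquad g(0)^2\ge1/M.
$$

This contradicts the assumption that $p$ dominates no square. □

We turn to constraint nondegeneracy. Call a formulation *nondegenerate* if $K$ is $C^2$-cone reducible, $\Phi$ is convex, and constraint nondegeneracy holds at every point of $\Phi$. The set $D$ need not be convex here. The maps $\Xi\circ G$ show that $\Phi$ is then $C^2$-cone reducible. The formulation is *of class $C^\infty$* if $G$ is $C^\infty$ and $K$ is $C^\infty$-cone reducible.

Let $H$ be a proper cone in a Euclidean space $Z$. Define

$$
c_e(v)=(e,ve,v^2e)\in Z^3,\qquad L_s(u_0,u_1,u_2)=u_2-2su_1+s^2u_0,
$$

so that $L_sc_e(v)=(v-s)^2e$. Call $C\subset Z^3$ a *parabolic extension* of $H$ if

$$
c_e(v)\in C\quad\text{and}\quad L_v(C)\subset H\qquad\text{for all }e\in H,\ v\in\Re .
$$

**Theorem 3.2** *For a proper cone $H$, the following are equivalent:*

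*(i) $H^*$ is a spectrahedral cone;*

*(ii) some parabolic extension of $H$ has a definable nondegenerate formulation;*

*(iii) some parabolic extension of $H$ has a nondegenerate formulation of class $C^\infty$.*

**Proof.** Suppose $H^*=\{g:\mathcal A^*g\succeq0\}$ for a linear map $\mathcal A:\mathbb S^m\to Z$. After removing the common kernel of these matrices, we may assume $\mathcal A^*g\succ0$ on $\operatorname{int}H^*$. Then $H=\mathcal A(\mathbb S^m_+)$. The image of $\mathbb S^{2m}_+$ under

$$
\begin{pmatrix}U_0&U_1\\U_1^T&U_2\end{pmatrix}\mapsto\Big(\mathcal AU_0,\ \tfrac12\mathcal A(U_1+U_1^T),\ \mathcal AU_2\Big)
$$

is a parabolic extension of $H$. Taking $G$ to be the identity gives (ii) and (iii).

Conversely, assume (ii) or (iii). Let $e$ generate an exposed ray of $H$, and choose $g_e\in H^*$ with $H\cap g_e^\perp=\Re_+e$. We claim that, for almost every $v$, there are $x\in\Phi$ and a jet $(h,w)$ of $\Phi$ at $x$ with

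$$
\pi x=c_e(v),\qquad \pi h=c_e'(v),\qquad \langle g_e,L_v\pi w\rangle=0. \tag{3.8}
$$

In the definable case, lift $c_e$ by Lemma 2.1 and differentiate twice.

In the $C^\infty$ case, each set $\{x\in\Phi:\dim\mathcal N_\Phi(x)=k\}$ is a $C^\infty$ manifold. Indeed, it is locally the zero set of a reduction map, because $\mathcal N_{\mathcal Q}(u)$ has full dimension only for $u=0$. Hence $\Phi$ is covered by the images of countably many $C^\infty$ maps $\chi:\Re^l\to\Phi$. For each of them, put

$$
\varphi(u,v)=\langle g_e,L_v\pi\chi(u)\rangle\ge0,\qquad \Psi(u,v)=\big(\pi\chi(u)-c_e(v),\ \nabla_u\varphi(u,v)\big).
$$

If $\pi\chi(u)=c_e(v)$, then $\varphi(u,s)=0$, and hence $\nabla_u\varphi(u,s)=0$, for all $s$. Thus $\Psi(u,v)=0$ and $\partial_v\nabla_u\varphi(u,v)=0$.

For a subset $J$ of the components of $\Psi$, let $M_J$ be the manifold on which $\Psi_J=0$ and $D\Psi_J$ is onto. Each zero of $\Psi$ lies in some $M_J$ whose tangent space there is $\ker D\Psi$. Apply Sard's theorem to the coordinate $v$ on every $M_J$. For almost every $v$, at each zero $(u,v)$ the kernel of $D\Psi$ contains a vector $(\dot u,1)$. This means that $\pi D\chi(u)\dot u=c_e'(v)$ and $\nabla_u^2\varphi(u,v)\dot u=0$. The jet of $t\mapsto\chi(u+t\dot u)$ satisfies (3.8), which proves the claim.

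By Straszewicz's theorem, $H$ is the closed convex cone generated by countably many such vectors $e_i$. Fix $v$ for which (3.8) holds for all of them, with data $x_i,h_i,w_i$. Choose $y$ in the relative interior of the convex set $\{x\in\Phi:L_v\pi x=0\}$, which contains every $x_i$. Let $q$ be the sigma term of $\Phi$ at $y$, and put

$$
A(h)=L_v\pi q(h),\qquad h\in V_\Phi(y).
$$

Lemma 2.3 applies to $\beta=\pi^*L_v^*g$ for every $g\in H^*$. Part (i) shows that $A$ takes its values in $H$. Part (ii) and (3.8) give $h_i\in V_\Phi(y)$ and $\langle g_{e_i},A(h_i)\rangle=0$. Hence $A(h_i)\in\Re_+e_i$.

Now take $g\in\operatorname{int}H^*$. The polynomial $\tau\mapsto\langle g,L_{v+\tau}\pi y\rangle$ has degree at most two, is nonnegative and vanishes at zero. So it is at most $\kappa\tau^2$ for some $\kappa>0$. Moreover,

$$
\langle g,L_{v+\tau}\pi h_i\rangle=-2\tau\langle g,e_i\rangle .
$$

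Lemma 2.3(iii) gives $A(h_i)\ne0$. Thus the range of $A$ lies in $H$ and contains every $e_i$. Consequently

$$
H^*=\{g:\text{the quadratic form }\langle g,A(\cdot)\rangle\text{ is positive semidefinite}\},
$$

which proves (i). □

## 4 About five specific convex sets

We use three classical nonnegative polynomials, due to Motzkin and to Choi and Lam (see [5]):

$$
\begin{aligned}
p_1(\xi)&=1+\xi_1^4\xi_2^2+\xi_1^2\xi_2^4-3\xi_1^2\xi_2^2,\\
p_2(\xi)&=1+\xi_1^2\xi_2^2+\xi_2^2\xi_3^2+\xi_3^2\xi_1^2-4\xi_1\xi_2\xi_3,\\
W(\xi;\eta)&=\sum_{i=1}^3\big(2|\xi_i\eta_i|^2+|\xi_i\eta_{i+1}|^2\big)-\Big|\sum_{i=1}^3\xi_i\eta_i\Big|^2 .
\end{aligned}
$$

Indices in $W$ are taken modulo 3. By the triangle inequality, $W$ is also nonnegative for complex arguments. For $\xi,\eta\in\Re^2$, write $\bar\xi=(\xi,1)$ and $\bar\eta=(\eta,1)$, and put $p_3(\xi,\eta)=W(\bar\xi;\bar\eta)$. The next lemma is well known, and we include its short proof.

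**Lemma 4.1** *None of $p_1,p_2,p_3$, the homogenizations of $p_1,p_2$, or the real form $W$ dominates a square.*

**Proof.** If $g^2\le p$, the Newton polytope of $g$ lies in half that of $p$ [14]. For $p_1$, this leaves the monomials $1,\xi_1\xi_2,\xi_1^2\xi_2,\xi_1\xi_2^2$. They are linearly independent on the zeros $\{\pm1\}^2$, so $g=0$. For $p_2$, it leaves $1,\xi_1\xi_2,\xi_2\xi_3,\xi_3\xi_1$. These are independent on the four zeros in $\{\pm1\}^3$, so again $g=0$. The homogeneous cases follow by dehomogenizing.

If $g^2\le W$, then $g=\sum g_{ij}\xi_i\eta_j$ is bilinear. The zeros $(e_i;e_{i+2})$ give $g_{i,i+2}=0$. The zeros $\xi=\eta\in\{\pm1\}^3$ then give $g_{i,i+1}=0$. Finally,

$$
W(te_i+e_{i+1};\,e_i+te_{i+1})=t^4
$$

gives $g_{ii}+g_{i+1,i+1}=0$ for all $i$, so $g=0$. If $g^2\le p_3$, then $g$ is affine in each of $\xi$ and $\eta$, and homogenizing reduces this case to that of $W$. □

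For brevity, call a set *irregular* if the conclusion of Theorem 3.1 holds for it. By Lemma 2.2, an irregular set has no definable convex formulation satisfying RCQ over any product of $C^2$-cone reducible sets, exponential cones and three-dimensional power cones.

**Moment sets.** Let $\delta_\xi$ denote evaluation at $\xi$ on the polynomials of degree at most $m$ in $n$ variables. Minimizing such polynomials over $S\subset\Re^n$ amounts to linear optimization over $\operatorname{conv}\{\delta_\xi:\xi\in S\}$.

**Proposition 4.1** *Let $S$ have nonempty interior, and let $(n,m)$ be componentwise at least one of $(3,8)$, $(4,6)$, $(7,4)$. Then the convex hull and the convex conic hull of $\{\delta_\xi:\xi\in S\}$, and their closures, are irregular.*

**Proof.** After a translation, $0\in\operatorname{int}S$. Let $U$ be a small box about the origin. In the first two cases, take $p=p_1$ or $p=p_2$ and $c(v,\xi)=\delta_{(v,\xi,0)}$. The right side of (3.1) is a nonnegative polynomial of degree 8 or 6, and it defines $\ell$.

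In the third case, take $p=p_3$ and $c(v,\xi,\eta)=\delta_{(\xi,\eta,v\bar\eta,0)}$. Every translate and dilate of $p_3$ has the form $W(R\bar\xi;T\bar\eta)$ with real matrices $R,T$. Define $\ell$ by the nonnegative quartic in seven variables

$$
(\xi,\eta,\zeta)\mapsto W\big(R\bar\xi;\,T(\zeta-s\bar\eta)\big).
$$

At $\zeta=v\bar\eta$ it equals $(v-s)^2W(R\bar\xi;T\bar\eta)$, so Theorem 3.1 applies. □

**Nonnegative polynomials.** Let $\mathcal P_{n,m}$ be the cone of nonnegative polynomials on $\Re^n$ of degree at most $m$.

**Proposition 4.2** *If $(n,m)$ is componentwise at least one of $(4,8)$, $(5,6)$, $(10,4)$, then $\mathcal P_{n,m}$ is irregular.*

**Proof.** For homogeneous $p$, it suffices to verify (3.1) with $\varepsilon=1$. In the first two cases, let $p$ be the homogenization of $p_1$ or $p_2$. Let $c(v,\xi)$ be the polynomial $(s,a)\mapsto(v-s)^2p(\xi-a)$, and let $\ell$ be evaluation at $(s,a)$.

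In the third case, take $p=W$, and let $c(v,\xi,\eta)$ be the nonnegative quartic in ten variables

$$
(s,a,b,\zeta)\mapsto W\big(\xi-a;\,(v-s)\eta-vb+\zeta\big).
$$

Its value at $(s,a,b,sb)$ is $(v-s)^2W(\xi-a;\eta-b)$, as required. □

**Separable matrices.** Let $\mathrm{Sep}_{n,m}$ be the convex cone generated by the matrices $xx^*\otimes yy^*$ with $x\in\mathbb C^n$ and $y\in\mathbb C^m$.

**Proposition 4.3** *If $n\ge3$ and $m\ge6$, then $\mathrm{Sep}_{n,m}$ is irregular.*

**Proof.** Take $p=p_3$. Let $c(v,\xi,\eta)=xx^*\otimes yy^*$, where $x=\bar\xi$ and $y=(\bar\eta,v\bar\eta)$, padded with zeros. For general $x,y$, let $x'$ consist of the first three entries of $x$, and let $y',y''$ be the first two blocks of three entries of $y$. With $R,T$ as above, the expression

$$
W\big(Rx';\,T(y''-sy')\big)
$$

is nonnegative and is a linear function of $xx^*\otimes yy^*$. It satisfies (3.1). □

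**Remark 4.1** *The constraint qualification cannot be omitted. Every pointed closed convex semialgebraic cone $C$ equals $\{x:\gamma(x)\le0\}$, where*

$$
\gamma(x)=\int_{\{y\in C^*:\ \|y\|\le1\}}\max\{0,-\langle y,x\rangle\}^3\,dy .
$$

*This function is convex and $C^2$. It is definable in $\Re_{\rm an,exp}$, because volumes of semialgebraic families are [6].*

**A spectrahedron with unavoidable degeneracy.** For $U_i\in\mathbb S^2$, let $u_i$ be its off-diagonal entry. Put

$$
C=\left\{(U_0,U_1,U_2):\ \begin{pmatrix}U_0&U_1\\U_1&U_2\end{pmatrix}\succeq0,\ \begin{pmatrix}u_0&u_1\\u_1&u_2\end{pmatrix}\succeq0\right\}\subset\Re^9 .
$$

These constraints are strictly feasible, so they satisfy RCQ.

**Proposition 4.4** *The spectrahedron $C$ has no nondegenerate formulation that is definable or of class $C^\infty$.*

**Proof.** The set $C$ is a parabolic extension of $H=\{U\in\mathbb S^2_+:U_{12}\ge0\}$. The dual $H^*$ is the copositive cone of order two, in which $E_{11}$ generates an extreme ray. Any $U\in H$ orthogonal to $E_{11}$ is also orthogonal to $E_{12}+E_{21}\in H^*$, so this ray is not exposed. All faces of a spectrahedron are exposed [13]. Hence $H^*$ is not spectrahedral, and Theorem 3.2 applies. □

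**A matrix epigraph.** The last example shows that the formulations considered here represent more sets than linear matrix inequalities do.

**Proposition 4.5** *Some set with a convex nondegenerate formulation, with $G$ polynomial and $K$ a semidefinite cone, is not a spectrahedral shadow.*

**Proof.** There is a convex quartic form $p$ that is not a sum of squares [2, 16]. Let $T$ be its symmetric four-linear form. Define the symmetric matrix $F(\xi)$ through the following quadratic form in $(t,a)$:

$$
F(\xi)[t,a]=t^2p(\xi)-4t\,T(\xi,\xi,\xi,a)+6\,T(\xi,\xi,a,a).
$$

The function $F(\xi)[1,a]$ differs from $p(\xi-a)$ by an affine function of $\xi$. By homogeneity and continuity, $F(\cdot)[t,a]$ is convex for all $(t,a)$. Thus $C=\{(\xi,U):U-F(\xi)\succeq0\}$ has a convex nondegenerate formulation. For each $a$, some affine function is nonnegative on $C$ and equals $p(\xi-a)$ at $(\xi,F(\xi))$.

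Suppose that $C$ is a spectrahedral shadow. We argue as in [17, 10]. Duality for a strictly feasible representation gives $p(\xi-a)=\langle A(\xi),B(a)\rangle$, with $A,B$ positive semidefinite and $A$ semialgebraic. Choose $a$ near which $A^{1/2}$ is $C^2$. In the Frobenius norm,

$$
p(\xi-a)=\|A(\xi)^{1/2}B(a)^{1/2}\|^2 .
$$

Each entry of this matrix product is $O(\|\xi-a\|^2)$. The quadratic Taylor terms of the entries therefore express $p$ as a sum of squares, a contradiction. □

## 5 Conclusion

We have shown that the Helton-Nie conjecture remains false when linear matrix inequalities are replaced by definable smooth convex constraints over cone reducible sets, subject to RCQ. For the sets in Propositions 4.1-4.3, every such formulation lacks a KKT point for some solvable linear objective. For the spectrahedron in Proposition 4.4, RCQ holds, but no definable or $C^\infty$ cone reducible reformulation with convex feasible set is everywhere nondegenerate.

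Two questions remain open. We do not know whether definability can be removed from Theorem 3.1. Our argument also does not reach the smallest cases known for linear matrix inequalities, such as sextics in two variables and quartics in three.
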